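# Worst Average Distortion in Clustering with Lower-Bounded Sizes

Claude

*Autonomous unpublished manuscript*

**A Constant-Factor Approximation and Tight Bounds for the Other Power Means**

**Abstract** A set of $n$ points in a metric space is to be partitioned into clusters of at least $k$ points, so that the average distance to the centre is small in every cluster. Abu-Khzam, Bazgan, Casel and Fernau asked whether the largest of these averages can be approximated within a constant, or at least within $O(k)$. We give a constant-factor approximation that runs in expected polynomial time. We also determine the approximability when the average is replaced by the power mean of order $p$. For each fixed $1<p<\infty$ the best possible ratio is $\Theta((\log n)^{1/p})$ unless $P=NP$, and the lower bound holds in $\mathbb R^3$. In particular, the threshold for minimising the largest within-cluster variance is $\Theta(\log n)$. Thus a constant ratio is attainable only for $p=1$ and $p=\infty$.

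**Keywords** Clustering · Approximation algorithms · Inapproximability · Anonymisation · Source location

## 1 Introduction

In many clustering tasks a group is useful only if it is large enough. A facility needs enough customers, and a published record protects privacy only if it stands for enough people [2, 7]. It is natural to ask in addition that *every* group be represented well. The total distortion does not express this, since it allows some groups to be sacrificed. The largest radius is dictated by a single outlier. The largest average distance to the centre avoids both defects.

Abu-Khzam, Bazgan, Casel and Fernau [1] organised such tasks into a framework of nine objectives. For eight of them they obtained ratios that are constant or linear in the size bound $k$. The ninth is the worst average distortion, for which they asked whether a constant ratio, or even $O(k)$, is possible. The obstacle is that this measure is not monotone: a cluster can become cheaper by growing, so optimal clusters may be arbitrarily large. We know of no earlier ratio for it that is independent of $n$.

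Our main result, Theorem 4, is a constant-factor approximation for this problem. The constant is very large and we do not optimise it. Since the radius is also approximable within a constant, one might expect the same for the power means in between. Theorems 2 and 3 show that this fails for every one of them, and give the exact order of the best ratio.

Section 2 defines the problems. Section 3 condenses an instance into a set of sites, and Sect. 4 reduces clustering to choosing sources in a network on these sites. Section 5 proves the lower bound and Sect. 6 gives both algorithms. Earlier work is discussed where it is used, and Table 1 in the conclusions collects the results.

## 2 The Model

Let $V$ be a set of $n$ points with a distance $d$ that satisfies the triangle inequality. Points may coincide. Without the triangle inequality no constant ratio is possible for the average unless $P=NP$ [1, Proposition 6]. We write $B(v,r)$ for the closed ball of radius $r$ around $v$, and $y(X)=\sum_{v\in X}y_v$ for a vector $y$.

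As in [1], a *$k$-cluster* is a partition of $V$ into sets of cardinality at least $k$. For $1\le p<\infty$, the local cost of a set $P$ is

$$\operatorname{avg}_p(P)=\min_{c\in P}\Big(\frac1{|P|}\sum_{v\in P}d(c,v)^p\Big)^{1/p}.$$

We fix a minimiser $c_P$ and call it the *centre* of $P$. The measure $\operatorname{avg}_1$ is the average distortion $\operatorname{avg}$ of [1], and the limit $\operatorname{avg}_\infty$ is the radius. In Euclidean space, $\operatorname{avg}_2(P)^2$ lies between the variance of $P$ and twice that variance.

> $(\|\cdot\|_\infty,\operatorname{avg}_p)$-$k$-CLUSTER
>
> **Input:** $(V,d)$ and an integer $k\le n$.
>
> **Output:** A $k$-cluster $\mathfrak P$ of minimum cost $\max_{P\in\mathfrak P}\operatorname{avg}_p(P)$.

The exponent $p$ is fixed, while $k$ is part of the input. **Constants hidden by $O(\cdot)$ depend on $p$ only.**

An optimum of zero is easy to recognise. Otherwise the optimum lies between $d_{\min}/n$ and $d_{\max}$, where $d_{\min}$ and $d_{\max}$ are the extreme positive distances. Our algorithms try every power of two up to $2d_{\max}$ in this range as a guess, discard failed runs, and return the best partition found. After scaling, we may therefore assume in Sects. 3, 4 and 6 that there is a $k$-cluster $\mathfrak P$ of cost at most $1$.

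## 3 Structural Properties of Cheap Partitions

Fix a parameter $L\ge2$. It will be of the order of the approximation ratio. Let $N(v)$ consist of the $k$ points nearest to $v$, including $v$. Call $v$ *dense* if $\sum_{w\in N(v)}d(v,w)^p\le k$. The centres of $\mathfrak P$ are dense. By Markov's inequality, $|B(v,L)|\ge k/2$ for dense $v$, and $P^\circ:=P\cap B(c_P,L)$ contains at least half of each $P\in\mathfrak P$.

We first find sites among which the unknown clusters can be shared in proportion to size.

**Lemma 1** *In polynomial time one can compute disjoint sets $I,J,Y\subseteq V$ (the small sites, large sites and loose points) and a partition of $V\setminus Y$ into sets $V_i\subseteq B(i,60L)$, $i\in I\cup J$, with the following properties. Put $b_i=k$ for $i\in I$ and $b_i=|V_i|$ for $i\in J$.*

*(a) Each $i\in I$ is dense, $B(i,L)\subseteq V_i$, and $k/2\le|V_i|<4k$. Each $i\in J$ has $|V_i|\ge2k$.*

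*(b) There exist $\theta_{Pi}\ge0$ with $\sum_i\theta_{Pi}=1$ for each $P\in\mathfrak P$ and $\sum_P\theta_{Pi}|P|\le8b_i$ for each site $i$. If $\theta_{Pi}>0$, then $|P|\le8b_i$ and $d(c_P,i)\le61L$.*

*(c) For each $P\in\mathfrak P$, one of two cases holds. Either $B(c_P,L)\subseteq V_i$ and $\theta_{Pi}=1$ for some $i\in I$, and we say that $P$ belongs to $i$. Or $B(c_P,L)\subseteq\bigcup_{i\in J}V_i$ and $\theta_{Pi}=0$ for all $i\in I$.*

*Proof* Consider the intersection graph of the balls $B(v,L)$ with $v$ dense. A *region* is the union of the balls in one component. Let $Y$ be the set of points in no region.

A shortest path on 15 balls contains 8 disjoint balls, hence at least $4k$ points. So for $v$ in a region $X$, either $X\subseteq B(v,30L)$ or $|X\cap B(v,30L)|\ge4k$. From each region with fewer than $4k$ points, put one dense point $i$ into $I$ and let $V_i$ be the region. The clusters centred in $V_i$ have total size at most $2|V_i|<8k$. Set $\theta_{Pi}=1$ for them.

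Let $U$ be the union of the other regions. For $v\in U$, the set $B'(v)=U\cap B(v,30L)$ has at least $4k$ points. Scan $U$ by decreasing $|B'(v)|$, and put $v$ into $J$ if $B'(v)$ is disjoint from $B'(i)$ for all $i$ already in $J$. Every $v\in U$ then has a site $\sigma(v)\in J$ within distance $60L$ with $|B'(\sigma(v))|\ge|B'(v)|$, where $\sigma(i)=i$ on $J$.

Form a multigraph on $J$ with one edge for each $v\in U$. This edge joins $\sigma(v)$ to the site $i$ with $v\in B'(i)$, and is a loop at $\sigma(v)$ if there is no such site. Orient the edges so that every in-degree is at least half the degree, rounded down. Let $V_i$ consist of the points whose edges enter $i$. Then

$$|V_i|\ge\tfrac12\max\{|B'(i)|,|\sigma^{-1}(i)|\}.$$

For $c_P\in U$ set $\theta_{Pi}=|P^\circ\cap\sigma^{-1}(i)|/|P^\circ|$. This gives $\sum_P\theta_{Pi}|P|\le2|\sigma^{-1}(i)|\le4b_i$. If $v\in P^\circ\cap\sigma^{-1}(i)$, then $d(c_P,i)\le61L$ and $P^\circ\subseteq B'(v)$. Hence $|P|\le2|B'(i)|\le4b_i$. □

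## 4 Connections to Source Location

A small site must either collect its missing points or be dissolved, in which case it supplies others. This view goes back to Svitkina's algorithm for lower-bounded facility location [17]; see also [3]. We show that for our objective a dissolved site may be treated as an *unlimited* source, provided that we pay separately for disposing of $k$ points.

The *nodes* are the elements of $W=I\cup J\cup Y$. The *demands* are $\delta_i=k-|V_i|$ for $i\in I$ and $\delta_v=-1$ for $v\in Y$. Since $\delta_i\le|V_i|$, the positive demands sum to at most $n$.

A *plan* is a nonnegative vector $x$ indexed by pairs $(u,i)$ of a node $u$ and a site $i\ne u$. We say that $i$ *takes* $x_{ui}$ units from $u$, and write $\operatorname{net}_x(v)$ for inflow minus outflow at $v$. The *load* of $i$ is $\sum_ux_{ui}d(u,i)^p$. The plan is *$\beta$-bounded* if each site $i$ has load at most $\beta b_i$, and $x_{ui}>0$ implies $d(u,i)^p\le\beta b_i$.

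In a *supply plan* only small sites take units. It *serves* $S\subseteq I$ if $\operatorname{net}_x(v)\ge\delta_v$ for all $v\in(I\setminus S)\cup Y$. A *disposal plan* for $S$ is a plan $a$ with $\sum_ia_{ji}=k$ for $j\in S$ and no other positive entries.

> SOURCE SELECTION
>
> **Input:** The nodes, with $d$, $\delta$ and $b$.
>
> **Output:** For $\beta$ as small as possible, a *$\beta$-solution*: a set $S\subseteq I$, a $\beta$-bounded supply plan serving $S$, and a $\beta$-bounded disposal plan for $S$.

Plans can be made integral by the method of Shmoys and Tardos [15].

**Lemma 2** *A $\beta$-bounded plan $x$ lies in an integral polytope of $2\beta$-bounded plans $x'$, supported on the support of $x$, that satisfy $\lfloor\operatorname{net}_x(v)\rfloor\le\operatorname{net}_{x'}(v)\le\lceil\operatorname{net}_x(v)\rceil$ for all $v$. A vertex minimising a given linear function can be found in polynomial time. The same holds with outflows in place of net inflows.*

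*Proof* For each site $i$, order the used pairs $(u_1,i),\dots,(u_m,i)$ by decreasing $c_t=d(u_t,i)^p$. Replace them by arcs $u_t\to i_t$ and a path $i_1\to\dots\to i_m\to i$ on new vertices. Confine every arc value and net inflow between its floor and ceiling. This defines an integral flow polytope. If $X_t$ is the flow leaving $i_t$ and $c_{m+1}=0$, the load of $i$ equals $\sum_t(c_t-c_{t+1})X_t$. It therefore grows by at most $c_1\le\beta b_i$. For outflows, use separate sending and receiving copies of each node. □

**Lemma 3** *Let $\beta_0=16\cdot122^p$. A $\beta_0$-solution $(O,x^*,a^*)$ exists. Moreover, one can assign each loose point to a home site in polynomial time so that the points $v$ with home $i$ satisfy $\sum_vd(v,i)^p\le2\beta_0b_i$.*

*Proof* Let $[v]=i$ for $v\in V_i$, and $[v]=v$ for $v\in Y$. If $v\in P\setminus P^\circ$ and $\theta_{Pi}>0$, then

$$d([v],i)\le d(v,c_P)+121L\le122\,d(v,c_P).$$

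By Lemma 1(b), any plan that puts $\theta_{Pi}$ on $([v],i)$, for some collection of such points $v$, is $(\beta_0/2)$-bounded.

Let $O$ be the set of small sites to which no cluster belongs. We use three collections, all admissible by Lemma 1(c).

- Take all $v\in P\setminus V_i$, for all $P$ belonging to a small site $i$. This gives a supply plan. It serves $O$, since the clusters belonging to each $i\in I\setminus O$ contain at least $k$ points.
- Take all $v\in V_j$ with $j\in O$. Scaling the row of $j$ by $k/|V_j|\le2$ gives a disposal plan.
- Take all loose points. This gives a fractional assignment to homes. Such an assignment can be found by linear programming and rounded by Lemma 2. □

It is essential that $\beta_0$ does not depend on $L$. We can now take $L^p$ to be a large multiple of $\beta$, which forces each site to take only a small fraction of $k$ units.

**Theorem 1** *There is a constant $C$ such that a $\beta$-solution with $\beta_0\le\beta\le L^p/C$ can be turned in polynomial time into a $k$-cluster of cost $O(L)$.*

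*Proof* Let $(S,x,a)$ be the solution. Make both plans integral, and cancel everything that sites of $S$ take in $x$.

*Step 1: separating the sources.* For $j\in S$, let $\nu(j)$ be a nearest other site and put $t_j=d(j,\nu(j))$. Scan $S$ by increasing $t_j$. Drop $j$ if a site $j'$ kept earlier has $d(j,j')\le2t_j$, and keep it otherwise. Let $S'$ be the set of kept sites. Distinct $i,j\in S'$ have $d(i,j)>2\max\{t_i,t_j\}$. Hence $\nu$ is injective on $S'$ and $\nu(S')\cap S'=\emptyset$.

For dropped $j$, let $Y_j$ be the set of loose points of $N(j)$ at distance less than $t_j/2$ from $j$. These sets are disjoint. Every unit taken from a node $u\in\{j\}\cup Y_j$ is now taken from $j'$ instead. Its taker $i$ has $d(u,i)\ge t_j/2$, so $d(j',i)\le6d(u,i)$.

Next, let $j$ take one unit from each point of $Y_j$, and one unit from $j'$ for each $v\in N(j)\setminus(V_j\cup Y_j)$. Such a point $v$ satisfies $t_j\le61d(j,v)$. This is clear if $v$ is loose, and otherwise it follows from $t_j\le d(j,v)+60L$ and $d(j,v)>L$. As $j$ is dense, its load is $O(k)$. It receives $|N(j)\setminus V_j|\ge\delta_j$ units and gives none.

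Now $x$ serves $S'$ with loads $O(\beta k)$. A small site is farther than $L$ from every other node. So if $C$ is large enough, each site takes at most $k/16$ units.

*Step 2: limiting the outflows.* Call a site a *hub* if it lies in $S'\cup J$ or gives more than $k/4$ units. Each site $i$ that takes from hubs moves all these units, $q_i$ in number, to the nearest hub it uses. It becomes a *customer* of that hub only. No load increases.

For each hub $h$, repeat the following while its remaining customers take more than $k/4$ units from it. Remove the remaining customer $j$ nearest to $h$ and call it a *donor*. Then remove a group $G_j$ of further customers with $k/8\le\sum_{i\in G_j}q_i\le k/4$. Such a group exists because every $q_i\le k/16$. Its members take their $q_i$ units from $j$ instead of $h$, and $d(j,i)\le2d(h,i)$. Finally, cancel everything that donors take.

The groups are disjoint and contain no donor and no site of $S'$. Loads remain $O(\beta k)$. Each large site gives at most $k/4$ units, and each small site $j$ gives at most $k/2\le|V_j|$. A small site that is neither a donor nor in $S'$ has kept its inflow and has not increased its outflow. It therefore still meets its demand.

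*Step 3: forming the clusters.* Give each site $i$ the pile $Q_i=V_i$. Realise each unit of $x_{ui}$ by moving to $Q_i$ a distinct point of $V_u$, or $u$ itself if $u$ is loose. Send the remaining loose points to their homes. The *weight* $\sum_{v\in Q_i}d(v,i)^p$ of each pile is $O(L^pb_i)$. Apart from donors and $S'$, every site has at least $\max\{k,b_i/2\}$ points. Note that a pile of weight $O(L^pk)$ at a small site has $O(k)$ points, by Lemma 1(a).

Dissolve the piles of all $j\in S'$. The points at distance at least $t_j$ from $j$ go to $\nu(j)$, which at most doubles their distance. Distribute the other $O(k)$ points according to $a$, with $O(1)$ points per unit of $a_{ji}$. They go to $i$, or to $\nu(i)$ if $i\in S'$, and end at distance at most $3d(j,i)$ from their new site. Since $\nu$ is injective on $S'$, all weights remain $O(L^pb_i)$.

Then dissolve the pile of each donor $j$, giving $O(q_i)$ of its $O(k)$ points to each $i\in G_j$. The weight at $i$ grows by at most $2^p$ times the weight of $Q_j$, plus $O(q_id(j,i)^p)$. This is $O(L^pk)$.

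The remaining piles form a $k$-cluster. Choosing the point of $Q_i$ nearest to $i$ as centre at most doubles the distances, so the cost is $O(L)$. □

## 5 Complexity Results

For $p=1$ the problem is NP-hard, and for $p=\infty$ no ratio below 2 is possible unless $P=NP$ [1]. Between these values there is a much stronger obstruction. A chain of locations can pass points along cheaply in short steps. For $p>1$, a long gap can be crossed by many points only if there are very many locations on the receiving side. This lets us build one-way connections.

We use the following result of Raz and Safra [14]. There is a constant $c>0$ such that, given a SET COVER instance with $N$ elements and sets in total and an integer $s\le N$, it is NP-hard to distinguish whether $s$ sets suffice or more than $cs\ln N$ sets are needed.

**Theorem 2** *For each $1<p<\infty$ there is a constant $c_p>0$ such that approximating $(\|\cdot\|_\infty,\operatorname{avg}_p)$-$k$-CLUSTER within $c_p(\log n)^{1/p}$ is NP-hard, even in Euclidean $\mathbb R^3$.*

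*Proof* Assume that $N$ is large. Number the elements $e$ and the sets $j$ starting from 1. Choose an integer $m=N^{O(1)}$ with $m^{1-1/p}>4N^5$, and put

$$q=\lceil(Nm)^{1/p}\rceil\le m,\qquad R=40N^4m^2q,\qquad k=\lceil R^p\rceil,\qquad D=N^3R.$$

We place points at the following *locations*.

- The *wire of set $j$* has locations at spacing $R/q$ on the segment $\{(x,jNR,0):0\le x\le N^2R\}$.
- The *wire of element $e$* has locations at spacing $R/m$ on $\{(eNR,y,NR):0\le y\le N^2R\}$. It also has locations at this spacing on the vertical segment $\{(eNR,jNR,z):R\le z\le NR\}$, for each set $j$ containing $e$.
- The *depot* is $(-D,0,0)$. Its distance to every wire location is between $D$ and $2D$.

Each wire location holds $k$ points, except for one location on each element wire, which holds $k-m$. The depot holds $M=sk\lceil D^p\rceil$ points. There are at most $2N^3q$ locations on set wires and at most $Z=5N^3m$ wire locations in all. Thus $n=N^{O(1)}$.

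Suppose that $s$ sets cover all elements. Dissolve the location with $x=0$ on each of their wires. For every element $e$, choose a covering set $j$ and route $m$ units as follows. They run along the wire of $j$ from its dissolved end to $(eNR,jNR,0)$. From there, one unit goes to each of the $m$ lowest locations of the vertical segment. They then follow the wire of $e$ to its deficient location. At each step a location hands on its own points, which is possible because $Nm\le k/2$.

Every undissolved wire location now has $k$ points, including one of its own. The sum of $p$-th powers of distances is at most $Nm(R/q)^p\le k$ on a set wire. On an element wire it is at most $(2R)^p+m(R/m)^p\le3^pk$. The at most $sk$ leftover points join the depot and contribute at most $2^pM$. So the optimum is at most 3.

Conversely, take a $k$-cluster of cost at most $G^{1/p}$, where $1\le G\le N/4$. Distinct locations are at least $R/m\ge8NZ$ apart. Hence at most a fraction $1/(32Z)$ of any cluster lies away from the location of its centre. It follows that a wire location hosts at most one centre. The corresponding cluster has at most $2k$ points, of which at most $k/(16Z)$ come from elsewhere. The clusters centred at the depot have at most $2M$ points in total.

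Call a wire location *closed* if it hosts no centre. At least $k/4$ of its points lie in clusters centred at the depot. So the number of closed locations is at most

$$\frac{2GM}{(k/4)D^p}\le16Gs.$$

For an element $e$, let $X$ be the set of locations on the wire of $e$ and on the wires of the sets containing $e$. Suppose that none is closed. Since $X$ holds $k|X|-m$ points, its clusters contain at least $m$ points from outside $X$. In each of these clusters the $p$-th powers of distances sum to at most $2Gk\le NR^p$. A point outside $X$ is at distance at least $NR$ from the wire of $e$, so no cluster centred on that wire contains one. Such a point is also at distance at least $R$ from the set wires in $X$. The number of outside points is therefore at most

$$N\cdot2N^3q\le4N^5m^{1/p}<m,$$

a contradiction.

For each closed location, choose the set whose wire it lies on, or any set containing the element whose wire it lies on. This is a cover with at most $16Gs$ sets. A no-instance therefore has optimum at least $((c/16)\ln N)^{1/p}$. □

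*Remark 1* Coincident points are not needed. Moving each point by at most 1 changes every cost by at most 2.

## 6 Approximation Results

Constant ratios under lower bounds are known for the largest radius [2] and for the sum of distances [3, 17]. Arutyunova and Schmidt [6] give bicriteria results for the sum of squares. Objectives that apply a norm to each cluster are studied in [10], with a bound on the number of clusters and without division by the cluster size. None of these results applies to our objective.

We begin with a greedy algorithm for all $p$. It uses exponential weights in the manner of Young [18].

**Theorem 3** *For each $1\le p<\infty$, $(\|\cdot\|_\infty,\operatorname{avg}_p)$-$k$-CLUSTER is $O(\min\{k,\log n\}^{1/p})$-approximable in polynomial time.*

*Proof* If $L^p>k$, then $N(i)\subseteq V_i$ for every small site. All demands are then nonpositive, and Theorem 1 applies with $S=\emptyset$ once $L^p\ge C\beta_0$. This gives the ratio $O(k^{1/p})$. For the other bound it suffices to compute an $O(\log n)$-solution and to take $L^p=\Theta(\log n)$.

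We maintain a set $S$, a disposal plan for it, and a supply plan $\bar x$, all initially empty. Let $\Delta$ be the minimum, over $0\le g\le\bar x$, of the total *shortfall*

$$\sum_{v\in(I\setminus S)\cup Y}\big(\delta_v-\operatorname{net}_g(v)\big)^+.$$

A *move* adds a $\beta_0$-bounded supply plan to $\bar x$. It may also add one site to $S$, with a $\beta_0$-bounded disposal plan for that site. Its *gain* $\gamma$ is the fraction by which $\Delta$ decreases.

There are at most $2n$ *resources*: the supply load and the disposal load of each site $i$, measured in units of $\beta_0b_i$. Let $U_r$ be the use of resource $r$ so far, and put $\Psi=\sum_r2^{U_r}$. A move using amounts $u_r\in[0,1]$ has *price* $\omega=\sum_ru_r2^{U_r}/\Psi$. It multiplies $\Psi$ by at most $1+\omega$.

We claim that if $\Delta>0$, there are at most $n+1$ moves with total gain at least 1 and total price at most 1. Let $g$ attain $\Delta$. View $x^*-g$ as a flow on the arcs of $x^*$ and the reversed arcs of $g$, and decompose it into paths and cycles. For each $v\notin O$ with positive shortfall, select paths ending at $v$ of total weight equal to that shortfall. A selected path starts in $O\cup S\cup J$, or at a node whose surplus under $g$ covers all paths starting there.

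For $j\in O\setminus S$, form the move that adds $j$, its row of $a^*$, and the forward arcs of the selected paths starting at $j$. One more move adds the forward arcs of all other selected paths. Augmenting $g$ along the paths of a move reduces the shortfall by their weight, and the shortfall of the added site disappears. So the gains sum to at least 1. Together the moves use no more than $x^*$ and $a^*$, which proves the claim.

A move maximising $\gamma-\omega/2$ is found by one linear program for each choice of the added site. By the claim, it has $\gamma\ge\omega/2+1/(2n+2)$. Apply such moves until $\Delta<1$; this margin allows all computations to be done with polynomial precision. Initially $\Delta\le n$, so the gains sum to at most $1+\ln n$. There are thus $O(n\log n)$ moves, and finally $\Psi=O(n^3)$. Hence every $U_r$ is $O(\log n)$.

Apply Lemma 2 to the final $g$. Demands are integers, so the shortfall is an affine function on the polytope of that lemma. A minimising vertex has shortfall less than 1, hence 0. □

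We now turn to $p=1$. Put $R=\beta_0k$. Below distance $R$, a site can take points directly from a source. Above $R$ it cannot afford even one point, and supply must be relayed through sites that carry $O(1)$ units each. This resembles simultaneous source location, for which Andreev et al. [5] obtain polylogarithmic congestion. We need constant congestion, and our sources must also admit a disposal plan.

We use the round-or-cut approach. Given a fractional choice of sources, we either round it or find a linear inequality separating it from the solution of Lemma 3. The device of fixing a partial flow before deriving the inequality comes from An, Singh and Svensson [4].

First test by linear programming whether a $\beta_0$-bounded plan serves $\emptyset$. If so, we are done. Otherwise $O\ne\emptyset$. Let $\mathcal Q$ be the polytope of triples $(x,y,a)$ in which $x$ is a $\beta_0$-bounded supply plan, $a$ is a $\beta_0$-bounded plan with senders in $I$, $y\in[0,1]^I$, and

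$$y(I)\ge1,\qquad\sum_ia_{ji}=ky_j,\qquad a_{ji}\,d(j,i)\le\beta_0b_iy_j.\tag{1}$$

It contains $(x^*,y^*,a^*)$, where $y^*$ is the indicator vector of $O$.

Fix $(x,y,a)\in\mathcal Q$. From now on, balls consist of nodes only. Let $\rho_v$ be the least $r$ with $y(B(v,r))\ge1/8$. Then $|\rho_u-\rho_v|\le d(u,v)$. A small site $j$ is *isolated* if $\rho_j>6R$, and *crowded* otherwise. For $i\in I$, put $E_i=B(i,2R)$, and let $\operatorname{osc}_i\varphi$ be the maximum minus the minimum of a function $\varphi$ on $E_i$.

The *relay graph* $H$ is an undirected multigraph on $W$. For each $i\in I$ and $u\in B(i,12R)$ it has an edge $\{i,u\}$ *owned* by $i$, with loops allowed. The *congestion* of a flow is the largest total amount on the edges of one owner.

For vectors $z,z'$ on $W$, write $z\succeq_\gamma z'$ if some flow of congestion at most $\gamma$ has net outflow at most $z_v-z'_v$ at every $v$. In words, the supply $z$ can deliver $z'$. Such relations can be scaled, added and chained, with congestions scaling and adding accordingly.

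The next lemma encloses each isolated site in a fractional set $\varphi_j$, so that these sets overlap little. It shows that the fractional sources can deliver supply to the boundaries of these sets.

**Lemma 4** *In polynomial time one can compute a vector $\pi\ge0$ on $W$ and functions $\varphi_j:W\to[0,1]$ for the isolated sites $j$, with $\varphi_j=1$ on $B(j,R)$ and $\sum_jy_j\varphi_j\le1/4$. For each isolated $j$ with $y_j>0$, one can also compute a leader $\ell(j)\in I$ and a weighted family $\Pi_j$ of walks in $H$, of total weight $\kappa_j$, such that:*

*(a) We have $d(j,\ell(j))\le6R$, and distinct leaders have disjoint balls of radius $3R$.*

*(b) Each walk has the form $\ell(j),i_0,\dots,i_m,v$ with $i_0\in B(\ell(j),3R)$. Its first edge is owned by $i_0$, and every later edge by the node it leaves. In $\Pi_j$, each site occurs among $i_0,\dots,i_m$ with total weight at most 2, and the weight ending at $v$ is at most $\pi_v$.*

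*(c) Put $z(y')=\sum_jy'_j\kappa_j\mathbf 1_{\ell(j)}$. Put $e_i=\min\{1,\sum_jy_j\operatorname{osc}_i\varphi_j\}$ for $i\in I$, and $e_v=0$ elsewhere. Then $z(y)\succeq_1\pi/8+e$.*

*Proof* Minimise $\sum_jy_j\sum_i\operatorname{osc}_i\varphi_j$ subject to the stated conditions on the $\varphi_j$. This is a linear program. The isolated sites within distance $R$ of any node $v$ are within $2R$ of each other, so

$$\sum_{j\text{ isolated},\ v\in B(j,R)}y_j<1/8.\tag{2}$$

Hence the indicator functions of the balls $B(j,R)$ are feasible.

Let $\pi_v$ be optimal dual multipliers of the constraints $\sum_jy_j\varphi_j(v)\le1/4$. Such a constraint is tight when $\pi_v>0$. If $y_j>0$, then $\varphi_j$ minimises $\sum_i\operatorname{osc}_i\varphi+\sum_v\pi_v\varphi(v)$ among the functions $\varphi:W\to[0,1]$ equal to 1 on $B(j,R)$. Choose $t\in(0,1)$ uniformly and put $X_j=\{\varphi_j>t\}$. Averaging over $t$ shows that almost surely $X_j$ minimises

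$$|\{i:E_i\text{ is split by }X\}|+\pi(X)\qquad\text{over }X\supseteq B(j,R).$$

This is the minimum cut in the following network. Flow starts in $B(j,R)$. It moves between nodes through the sets $E_i$, each of capacity 1, and at most $\pi_v$ of it ends at $v$. Decompose a maximum flow into paths. Almost surely, all split sets and all sinks in $X_j$ are saturated, and each path uses exactly one of them. Discard the paths that use no set $E_i$, and let $\kappa_j$ be the remaining weight. The first set on a path has $i\in B(j,3R)$, so $\kappa_j\le n_j:=|I\cap B(j,3R)|$.

Scan the isolated sites with $y_j>0$ by decreasing $n_j$. Make $j$ a leader if $B(j,3R)$ misses the corresponding balls of all earlier leaders. Each $j$ obtains a leader $\ell(j)$ as in (a), with $n_{\ell(j)}\ge n_j$.

Turn a path through $E_{i_1},\dots,E_{i_m}$ ending at $v$ into the walks $\ell(j),i_0,i_1,\dots,i_m,v$, dividing its weight equally among all $i_0\in I\cap B(\ell(j),3R)$. Consecutive nodes are at most $12R$ apart. Each site has weight at most 1 as $i_0$ and at most 1 in later positions. This proves (b).

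For (c), stop each walk at the site $i_s$, $s\ge1$, whose set $E_{i_s}$ is split by $X_j$, if there is one. Multiply the weights by $y_j$, sum over $j$, and take expectations. Site $i$ receives $\sum_jy_j\operatorname{osc}_i\varphi_j$ from the stopped walks. Discarded paths end in $B(j,R)$, so by (2) the other walks deliver at least $\pi_v(1/4-1/8)$ to $v$.

It remains to bound the congestion. In position $i_0$, a site owns two edges of a walk. The sites sharing a leader have total $y$-value less than $1/8$, since the leader is isolated. So this position contributes at most $1/4$. In a later position, a walk continues from $i$ only if $i\in X_j$. This contributes at most $\sum_jy_j\varphi_j(i)\le1/4$. □

We will round $y$ one binary digit at a time. A step changes the supply of a site by $\pm\varepsilon\kappa_j$. The following lemma spreads these changes thinly, so that they can be made to cancel.

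**Lemma 5** *Let $T_0$ be a set of isolated sites with $y_j,\kappa_j>0$. Let $0<2\varepsilon\le\xi$, let $m_j=\varepsilon\kappa_j$, and let $\mu\ge\pi+\sum_{j\in T_0}m_j\mathbf 1_{\ell(j)}$. One can compute flows $f_j$ in $H$, for $j\in T_0$, of joint congestion at most $16\varepsilon/\xi$, such that $f_j$ sends $m_j$ from $\ell(j)$ and delivers an amount $w_{jv}\le\xi\mu_v$ to each node $v$.*

*Proof* This is a linear program. Take $\lambda\ge0$ with $\lambda(I)=1$, and give each edge the $\lambda$-value of its owner as length. By duality it suffices to find, for every such $\lambda$, flows of total length at most $16\varepsilon/\xi$.

Let $r_j$ be the least radius for which the closed $\lambda$-ball around $\ell(j)$ has $\mu$-mass at least $m_j/\xi$. It is finite, since the ends of $\Pi_j$ have $\pi$-mass at least $\kappa_j$. Spread $m_j$ over this ball in proportion to $\mu$, along shortest paths. The total length is at most $\sum_jm_jr_j$.

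For $r_j>0$, let $C_j$ and $D_j$ be the open $\lambda$-balls around $\ell(j)$ of radii $r_j$ and $r_j/2$. Then $\mu(C_j)<m_j/\xi\le\kappa_j/2$. Scan these sites by decreasing $r_j$, and select $j$ unless $\ell(j)\in C_{j'}$ for some $j'$ selected earlier. Charging each site to such a selected site, or to itself, gives

$$\sum_jm_jr_j\le\sum_{j\text{ selected}}\mu(C_j)\,r_j\le\frac\varepsilon\xi\sum_{j\text{ selected}}\kappa_jr_j.$$

Selected sites have distinct leaders and disjoint balls $D_j$. At least half the weight of $\Pi_j$ ends outside $C_j$. Each such walk has length at least $r_j/2$ up to its first node outside $D_j$. Lemma 4(b) now gives

$$\kappa_jr_j/4\le2\lambda\big(B(\ell(j),3R)\big)+2\lambda(D_j).$$

By disjointness, the right-hand sides sum to at most 4 over the selected sites. □

To choose the signs we use Harvey's discrepancy theorem [9, Theorem 3], in the following rescaled form.

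> If a matrix $A$ has entries in $[0,\alpha]$, with $\alpha\le1/2$, and all its row and column sums are at most 4, then some $\chi$ with entries $\pm1$ has $\|A\chi\|_\infty=O(\sqrt{\alpha\log(1/\alpha)})$.

Harvey's proof verifies the condition of the local lemma, with weights below $1/2$, for polynomially many explicit events in independent signs. The algorithm of Moser and Tardos [13] therefore finds $\chi$ in expected polynomial time. Rounding by digits is classical [12], and Feige [8] applied the local lemma repeatedly with summable errors in a similar spirit.

**Lemma 6** *In expected polynomial time one can compute a set $S\subseteq I$ with $d(v,S)\le3\rho_v$ for every node $v$, an $O(1)$-bounded disposal plan for $S$, and an $O(1)$-bounded supply plan that involves only small sites and has net inflow $e_i$ at each $i\in I\setminus S$.*

*Proof* We first express the distance and disposal requirements by linear conditions.

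*Bundles.* As in [16], scan the nodes by increasing $\rho_v$ and greedily select disjoint balls $B(v,\rho_v)$. In each selected ball choose a *bundle* $F\subseteq I$ with $1/8\le y(F)\le9/8$. If $S$ meets every bundle, then $d(v,S)\le3\rho_v$ for all $v$.

*Conflicts.* For $j,j'$ in the support of $y$, put

$$\alpha_{ji}=\frac{a_{ji}}{ky_j},\qquad q_{ji}=\frac{k\alpha_{ji}d(j,i)}{\beta_0b_i},\qquad K_{jj'}=\sum_i\min\{\alpha_{ji}q_{j'i},\ \alpha_{j'i}q_{ji}\}.$$

By (1) and the boundedness of $a$, we have $\sum_i\alpha_{ji}=1$, $q_{ji}\le1$ and $\sum_jy_jq_{ji}\le1$. So $K$ is symmetric, has entries in $[0,1]$, and satisfies $(Ky)_j\le1$.

*The rounding process.* Round each positive $y_j$ down to a power of two, and call the result $y'$. We perform one step for each $t$, from the last binary digit of $y'$ down to $t_0+1$. At step $t$, put $\varepsilon=2^{-t}$ and $\eta=2^{-\lfloor t/6\rfloor}$, so that $\varepsilon\le\eta^6$. Choose the constant $t_0$ so large that the sum $\bar\eta$ of all these $\eta$ is at most $1/64$, and Harvey's bound for $\alpha=\eta^3$ is at most $\eta$.

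Before step $t$, all entries of $y'$ are multiples of $\varepsilon$. Let $T$ index the odd multiples. The step replaces $y'$ by $y''=y'+\varepsilon\chi$ for some $\chi\in\{-1,1\}^T$. We choose $\chi$ so that $y'(F)$ changes by at most $\eta$ for each bundle, $(Ky')_j$ changes by at most $\eta$ for each $j$ with $y'_j>0$, and

$$z(y'')+2\eta\pi\ \succeq_\eta\ (1-2\eta)\,z(y').\tag{3}$$

In particular, $y'(F)\le2$ throughout, and $(Ky')_j\le2$ whenever $y'_j>0$.

*One step.* Let $T_0$ consist of the isolated sites of $T$ with $\kappa_j>0$. Apply Lemma 5 with $\mu=\pi+z(y')$ and $\xi=\eta^4$. The flows have joint congestion at most $16\eta^2$.

At each node $v$ with $\mu_v>0$, line up the amounts $w_{jv}$ by decreasing $m_j$. Cut the line into blocks of size $\eta\mu_v$, of which only the last may be smaller. Let $w^s_{jv}$ be the part of $w_{jv}$ in block $s$. The first block stays at $v$. Each later block is divided proportionally among the members $j'$ of the preceding block, and is sent to $\ell(j')$ backwards along $f_{j'}$. This at most doubles the congestion. The amount that travels from $j$ to $j'$ is

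$$M_{j'j}=\sum_v\sum_{s\ge1}\frac{w^s_{j'v}\,w^{s+1}_{jv}}{\eta\mu_v}.$$

We have $\sum_jM_{j'j}\le m_{j'}$, $\sum_{j'}M_{j'j}\le m_j$ and $M_{j'j}\le\eta^3m_{j'}$. Moreover, $M_{j'j}>0$ implies $m_{j'}\ge m_j$. Hence the matrix $(M_{j'j}/m_{j'})$ has entries at most $\eta^3$, and both its row sums and its column sums are at most 1.

Extend this matrix by zeros to all columns in $T$. Append the row $\varepsilon\mathbf 1_{F\cap T}$ for each bundle, and the row $(\varepsilon K_{jj'})_{j'\in T}$ for each $j$ with $y'_j>0$. Positive entries of $y'$ are at least $\varepsilon$ and $K$ is symmetric. So the full matrix has row sums at most 2 and column sums at most $1+1+2$. Harvey's theorem gives signs $\chi$ with error at most $\eta$ in every row.

To obtain (3), multiply the whole route of each $j$ by $\chi_j$, where a negative flow runs backwards. This flow has congestion at most $32\eta^2\le\eta$. It transforms $z(y'')-z(y')$ into

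$$\sum_v\Big(\sum_j\chi_jw^1_{jv}\Big)\mathbf 1_v+\sum_{j'}\Big(\sum_jM_{j'j}\chi_j\Big)\mathbf 1_{\ell(j')}\ \ge\ -\eta\mu-\eta\sum_{j'}m_{j'}\mathbf 1_{\ell(j')}\ \ge\ -2\eta\mu.$$

This is (3).

*The set $S$.* Let $\hat y$ be the final vector and $S$ its support. Each bundle has $\hat y(F)\ge1/16-1/64>0$, so it meets $S$. Positive entries of $\hat y$ are at least $2^{-t_0}$. Hence $\sum_{j'\in S}K_{jj'}\le\Gamma:=2^{t_0+1}$ for every $j\in S$.

*The disposal plan.* For $j\in S$ and a site $i$, let $\Lambda_{ji}$ be the sum of $q_{j'i}$ over all $j'\in S$ with $d(j',i)\le d(j,i)$. For these $j'$, the minimum at $i$ in the definition of $K_{jj'}$ equals $\alpha_{ji}q_{j'i}$. Thus $\sum_i\alpha_{ji}\Lambda_{ji}\le\Gamma$, and the sites with $\Lambda_{ji}\le2\Gamma$ carry at least half of the weights $\alpha_{ji}$. Dispose of the $k$ units of $j$ at these sites, in proportion to $\alpha_{ji}$. If $j$ is the farthest site that uses $i$, the load of $i$ is at most $2\beta_0b_i\Lambda_{ji}\le4\Gamma\beta_0b_i$. Only pairs in the support of $a$ are used, so the plan is $O(1)$-bounded.

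*The supply plan.* Chaining (3) over all steps and using Lemma 4(c) gives

$$z(\hat y)+2\bar\eta\pi\ \succeq_{\bar\eta}\ \tfrac12(1-2\bar\eta)\,z(y)\ \ge\ \tfrac14z(y)\ \succeq_{1/4}\ \tfrac1{32}\pi+\tfrac14e.$$

Since $2\bar\eta\le1/32$, it follows that $4z(\hat y)\succeq_4e$. So there are paths in $H$, possibly trivial, that start at leaders $\ell(j)$ with $j\in S$, bring $e_i$ to each $i$, and have congestion at most 4.

Replace a path from $\ell(j)$ to $i$ by the sequence consisting of $j$, the owners of its edges in order, and $i$. Omit immediate repetitions, and let each site take the path's weight from its predecessor. Consecutive sites are at most $24R$ apart, and each site takes at most $4+e_i\le5$ units. This is the required plan. □

We can now either complete the solution or separate. The following proof is where linearity of the cost in the distance is needed.

**Lemma 7** *Given $(x,y,a)\in\mathcal Q$, one can compute in expected polynomial time either an $O(1)$-solution, or an affine function $\Theta$ with $\Theta(x,y)\ge1/4$ and $\Theta(x^*,y^*)\le0$ whose linear coefficients are $O(n)$ in absolute value.*

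*Proof* Take $S$ from Lemma 6 and put $\bar\rho_v=\min\{\rho_v,R\}$. This is positive for $v\notin S$, since $0<d(v,S)\le3\rho_v$. For $i\in I\setminus S$, define affine functions of $y'$ by

$$e_i(y')=\begin{cases}1&\text{if }e_i=1,\\ \sum_jy'_j\operatorname{osc}_i\varphi_j&\text{otherwise,}\end{cases}\qquad s_i(y')=e_i(y')+\begin{cases}2R/\bar\rho_i&\text{if }\rho_i\le8R,\\0&\text{otherwise.}\end{cases}$$

Put $s_v=0$ for loose $v$. If $\rho_i\le8R$, then $d(i,S)\le24\bar\rho_i$. Such a site can take $2R/\bar\rho_i$ units directly from $S$, with load at most $48R$. Together with Lemma 6, this gives an $O(1)$-bounded supply plan $\tilde x$ with net inflow $s_v(y)$ at every $v\in(I\setminus S)\cup Y$.

By a flow computation, find $0\le g\le4x$ that minimises the total shortfall on $(I\setminus S)\cup Y$ for the reduced demands $\delta_v-20s_v(y)$. If the shortfall is zero, then $g+20\tilde x$ serves $S$ and we are done.

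*The inequality.* Otherwise, let $A$ be the set of nodes from which a node with positive shortfall is reachable in the residual network. By optimality, $A$ contains no node of $S\cup J$ and no node with a surplus. Arcs entering $A$ are saturated, and arcs leaving $A$ are empty. Let $g'$ be the restriction of $g$ to arcs inside $A$. For $v\in A$,

$$\delta'_v:=\delta_v-\operatorname{net}_{g'}(v)\ \ge\ 20s_v(y)+4\sum_{u\notin A}x_{uv}\ \ge\ 0,\tag{4}$$

and the first inequality is strict for some $v$. Thus $\delta'(A)=\delta(A)$ is an integer between 1 and $n$.

For isolated $j$, put $h_j=\varphi_j$. For crowded $j$, let $h_j(v)$ be 1 if $d(v,j)<\rho_v$ and 0 otherwise. Define

$$\Theta(x',y')=\sum_{v\in A}\delta'_v\Big(1-\sum_jy'_jh_j(v)\Big)-\sum_{u\notin A,\ i\in A}x'_{ui}-5\sum_{v\in A}s_v(y').$$

Its linear coefficients are $O(n)$. Since $\sum_jy_jh_j(v)\le1/4+1/8$, inequality (4) gives $\Theta(x,y)\ge\delta(A)/2-\delta(A)/4\ge1/4$.

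*Validity.* We construct $\tau:A\to[0,1]$ that vanishes on $O\cap A$, satisfies $\tau(v)\ge1-\sum_{j\in O}h_j(v)$, and obeys

$$|\tau(u)-\tau(i)|\le s_i(y^*)\,d(u,i)/R\qquad\text{for }u\in A,\ i\in A\cap I,\ d(u,i)\le R.\tag{5}$$

Let $O_c$ be the set of crowded sites in $O$. Let $\Phi$ be the pointwise maximum of the $\varphi_j$ over the isolated $j\in O$, or zero if there are none. With the convention $d(v,\emptyset)=\infty$, put $\tau=\min\{\tau_1,\tau_2\}$, where

$$\tau_1(v)=\frac{\min\{d(v,O_c),\bar\rho_v\}}{\bar\rho_v},\qquad\tau_2(v)=1-\int_0^1\min\Big\{1,\frac{d(v,\{\Phi\le t\})}R\Big\}\,dt.$$

The function $\tau_1$ vanishes on $O_c$. It equals 1 unless some $j\in O_c$ has $h_j(v)=1$. The function $\tau_2$ vanishes at each isolated $j\in O$, because $\Phi=1$ on $B(j,R)$. Also $\tau_2\ge1-\Phi$. This gives the first two properties.

For (5), the numerator and denominator of $\tau_1$ are 1-Lipschitz and their quotient is at most 1. Hence $|\tau_1(u)-\tau_1(i)|\le2d(u,i)/\bar\rho_i$. If $\rho_i>8R$, then all crowded sites are farther than $2R$ from $i$, and $\tau_1(u)=\tau_1(i)=1$.

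The integrands of $\tau_2$ at $u$ and at $i$ differ by at most $d(u,i)/R$. They agree unless $t$ lies between the minimum and the maximum of $\Phi$ on $E_i$. Finally,

$$\operatorname{osc}_i\Phi\le\min\Big\{1,\sum_{j\in O\setminus O_c}\operatorname{osc}_i\varphi_j\Big\}\le e_i(y^*).$$

This proves (5).

The plans $x^*$ and $g'$ use only pairs at distance at most $R$. Their loads are at most $R$ and $4R$, respectively. Since $x^*$ serves $O$, (5) yields

$$\sum_{v\in A}\tau(v)\delta_v\le\sum_{v\in A}\tau(v)\operatorname{net}_{x^*}(v)\le\sum_{u\notin A,\ i\in A}x^*_{ui}+\sum_{v\in A}s_v(y^*),$$

$$-\sum_{v\in A}\tau(v)\operatorname{net}_{g'}(v)\le4\sum_{v\in A}s_v(y^*).$$

The two left-hand sides add up to $\sum_{v\in A}\tau(v)\delta'_v$. As $\delta'\ge0$, the lower bound on $\tau$ gives $\Theta(x^*,y^*)\le0$. □

**Theorem 4** *There is a randomised algorithm for $(\|\cdot\|_\infty,\operatorname{avg})$-$k$-CLUSTER that runs in expected polynomial time and always returns a solution within an absolute constant factor of the optimum.*

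*Proof* Start at any point $\zeta\in\mathcal Q$ and apply Lemma 7. If it returns a function $\Theta$, let $c$ be its gradient. Then $\langle c,\zeta-\zeta^*\rangle\ge1/4$ for $\zeta^*=(x^*,y^*,a^*)$. Replace $\zeta$ by the Euclidean projection of $\zeta-c/(4\|c\|^2)$ onto $\mathcal Q$, which is computable in polynomial time [11], and repeat.

Each iteration decreases $\|\zeta-\zeta^*\|^2$ by at least $1/(16\|c\|^2)$. Both $\|c\|$ and the diameter of $\mathcal Q$ are $n^{O(1)}$. Rounding to a grid of width $n^{-O(1)}$ before each projection keeps the encoding lengths polynomial and retains half of the decrease. After $n^{O(1)}$ iterations, Lemma 7 must therefore return a $\beta_1$-solution, where $\beta_1\ge\beta_0$ is an absolute constant. A run that exceeds this number of iterations has guessed the optimum too low and is discarded.

The constant $\beta_1$ does not depend on $L$. Choosing $L=\max\{2,C\beta_1\}$ and applying Theorem 1 gives a $k$-cluster of cost $O(1)$. □

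## 7 Conclusions

We have answered the question of [1] in its stronger form: the worst average distortion can be approximated within a constant that is independent of $k$ and $n$. Together with the known bounds for the radius, our results determine the order of the best ratio, as a function of $n$, for every power mean of order $p\ge1$.

**Table 1** Approximability of $(\|\cdot\|_\infty,\operatorname{avg}_p)$-$k$-CLUSTER

| Local measure | Ratio | Hardness |
|---|---|---|
| $p=1$ (average) | $O(1)$, randomised (Theorem 4) | NP-hard [1] |
| $1<p<\infty$ | $O(\min\{k,\log n\}^{1/p})$ (Theorem 3) | $\Omega((\log n)^{1/p})$ (Theorem 2) |
| $p=\infty$ (radius) | 2 [1, 2] | $2-\varepsilon$ [1] |

For $p=2$, the results show that microaggregation with the objective of minimising the largest within-group variance has approximation threshold $\Theta(\log n)$, already for three numerical attributes.

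It remains open whether the average admits a small constant ratio, and whether the lower bound of Theorem 2 holds in the plane. For $1<p<\infty$, the best ratio as a function of $k$ alone lies between $\Omega((\log k)^{1/p})$ and $O(k^{1/p})$.
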